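\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{Sequential prediction for stationary processes:\\
a short proof of the Morvai--Weiss theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Morvai and Weiss that one predictor
$\hat R_i=\hat R_i(X_0,\ldots,X_{i-1})$, built from recurrence times, achieves
\[
\lim_{t\to\infty}\frac1t\sum_{i=1}^t
|\hat R_i-E(X_i|X_0,\ldots,X_{i-1})|^p=0\qquad\mbox{a.s.}
\]
for every stationary ergodic process in $L^p$ when $1<p<\infty$, and in
$L\log^+L$ when $p=1$. We give a short proof in which a single elementary
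inequality settles all values of $p$. It uses only the theorems of Poincar\'e
and Birkhoff, martingale convergence and Doob's maximal inequalities.
\end{abstract}

\section{Introduction}

In sequential prediction one sees the values $X_0^{n-1}=(X_0,\ldots,X_{n-1})$ of
a stationary ergodic process of unknown law and tries to estimate
$E(X_n|X_0^{n-1})$. Bailey \cite{Bailey} (cf.\ Ryabko \cite{Ryabko}) proved that
no scheme makes the error vanish almost surely for every such process, even on
two symbols. The backward problem, where $E(X_0|X_{-\infty}^{-1})$ is estimated
from longer and longer stretches of the past, does have universal solutions.
Ornstein \cite{Ornstein} found one for finite alphabets, and Algoet
\cite{Algoet}, Morvai \cite{Morvai} and Morvai, Yakowitz and Gy\"orfi \cite{MYG}
treated bounded processes. In the bounded case, as Bailey saw, shifting a
backward scheme produces a forward scheme whose errors vanish in Ces\`aro mean.

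For unbounded processes, Nobel \cite{Nobel} and Gy\"orfi and Ottucs\'ak
\cite{GO} obtained Ces\`aro consistency by mixing experts, at the price of extra
moments. Morvai and Weiss \cite{MW} then showed that the shifted scheme
$\hat R_i$ of \cite{Morvai,MYG} satisfies
\[
\lim_{t\to\infty}\frac1t\sum_{i=1}^t|\hat R_i-E(X_i|X_0^{i-1})|^p=0
\qquad\mbox{a.s.}
\]
as soon as $X_0\in L^p$, if $1<p<\infty$, or $X_0\in L\log^+L$, if $p=1$ (see
\cite{MW2020} for continuous time). They complemented this with a
counterexample, not needed here, showing that no scheme works for all of $L^1$.

The aim of this note is a simpler proof of their main result, Theorem~1 of
\cite{MW}, for the same predictor and under the same hypotheses. The difficulty
lies in showing that certain averages of martingale differences tend to zero and
have their supremum in $L^p$. In \cite{MW}, which contains the only earlier
proof known to us, this takes three separate arguments. For $p=1$ a theorem of
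Elton \cite{Elton} is extended, using Davis' inequality, three of Elton's lemmas
and Kronecker's lemma. For $1<p\le2$ the inequality of von Bahr and Esseen
\cite{vBE} is combined with a blocking argument, and for $p>2$ the inequality of
Dharmadhikari, Fabian and Jogdeo \cite{DFJ} is used. A variant due to the
referee (Remark~3 in \cite{MW}) bounds the supremum for $p>1$ by Burkholder's
inequality, and leaves the case $p=1$ as it is.

We need none of these tools. We cut the variables at two heights, both
proportional to a free parameter $s$, and obtain one inequality, (\ref{key})
below. Letting $s\to0$ gives almost sure convergence, taking $s=1$ gives the
$L^1$ bound, and integrating over $s$ gives the $L^p$ bound for every $p>1$. The
outer frame of the proof, which consists of the recurrence lemma of \cite{MYG}
and the ergodic theorem of Maker \cite{Maker}, is that of \cite{MW}. Both are
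proved below where they are used.

Section~2 defines the predictor and proves the theorem. The inequality has
nothing to do with prediction and is given in the Appendix.

\section{The main result}

We realize the process $\{X_n\}$ as the coordinates on $\R^{\mathbb Z}$, with
the shift $T$ given by $X_n(T\omega)=X_{n+1}(\omega)$. Write
$X_i^j=(X_i,\ldots,X_j)$ and $\bx^-=X_{-\infty}^{-1}$. The quantizer
\[
G_k(x)=\operatorname{sign}(x)\,2^{-k}\lfloor 2^k|x|\rfloor
\]
acts on words letter by letter. It satisfies $|G_k(x)-x|<2^{-k}$ and
$G_j\circ G_k=G_j$ for $j\le k$.

Start with $\lambda_0=1$. At stage $k\ge1$ the scheme searches the past for the
latest earlier copy of the word $B(k)=G_k(X_{-\lambda_{k-1}}^{-1})$, and sets
\[
\tau_k=\min\{t>0: G_k(X_{-\lambda_{k-1}-t}^{-1-t})=B(k)\},
\qquad \lambda_k=\lambda_{k-1}+\tau_k.
\]
It then averages the values that followed the copies found so far:
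\begin{equation}
R_k=\frac1k\sum_{j=1}^kX_{-\tau_j},\qquad R_0=0.
\end{equation}
For $t\ge1$ let $\kappa_t=\max\{k\ge0:\lambda_k\le t\}$. The backward and the
forward estimates are
\begin{equation}
\hat R_{-t}=R_{\kappa_t}\qquad\mbox{and}\qquad \hat R_t=\hat R_{-t}\circ T^t.
\end{equation}
They are functions of $X_{-t}^{-1}$ and of $X_0^{t-1}$, respectively.

We say that a random variable $Y$ satisfies $(H_p)$ if
\[
E(|Y|\log^+|Y|)<\infty\quad\mbox{when }p=1,\qquad
E(|Y|^p)<\infty\quad\mbox{when }1<p<\infty.
\]

\begin{theorem}[Morvai and Weiss \cite{MW}]\label{main}
Fix $1\le p<\infty$. For every stationary ergodic process $\{X_n\}$ such that
$X_0$ satisfies $(H_p)$,
\begin{equation}\label{first}
\lim_{t\to\infty}\frac1t\sum_{i=1}^t|\hat R_i-E(X_i|X_0^{i-1})|^p=0
\qquad\mbox{a.s.}
\end{equation}
and
\begin{equation}\label{second}
\lim_{t\to\infty}\frac1t\sum_{i=1}^t|\hat R_i-X_i|^p
=E\bigl(|E(X_0|\bx^-)-X_0|^p\bigr)\qquad\mbox{a.s.}
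\end{equation}
\end{theorem}

\begin{proof}
Say that $U_k\to U$ \emph{dominatedly} if $U_k\to U$ almost surely and
$\sup_k|U_k|\in L^p$. This property passes to sums and to Ces\`aro means. The
martingale convergence theorem and Doob's maximal inequalities (cf.\ Chapter~VII
in Doob \cite{Doob}) state that, for $\sigma$-fields $\G_k\uparrow\G$ and $X_0$
satisfying $(H_p)$,
\begin{equation}\label{doob}
E(X_0|\G_k)\to E(X_0|\G)\qquad\mbox{dominatedly.}
\end{equation}

\medskip
I. \emph{The recurrence times.} This step follows Lemma~1 in \cite{MYG}. Suppose
inductively that $\tau_1,\ldots,\tau_{j-1}$ are almost surely finite, so that
$B(j)$ is defined. Let $w$ be one of its countably many values, let $l$ be the
length of $w$, and put $A=\{G_j(X_{-l}^{-1})=w\}$. At a point where $B(j)=w$,
the first $j-1$ searches read only the words $G_i(X_{-l}^{-1})=G_i(w)$, $i<j$.
They therefore run in the same way at every point of $A$. Hence $A=\{B(j)=w\}$,
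and $B(j)$ determines $\tau_i$ and $B(i)$ for all $i<j$.

On $A$, then, $\tau_j$ is the time of first return to $A$ under $T^{-1}$. Let
$\rho$ be the time of first return under $T$. Both are finite almost everywhere
on $A$ by Poincar\'e's recurrence theorem, and so the induction continues. For a
Borel set $C$, the measure preserving map $T^{-t}$ carries
$A\cap\{\tau_j=t,\,X_{-t}\in C\}$ onto $A\cap\{\rho=t,\,X_0\in C\}$. Summing
over $t$ gives
\begin{equation}\label{return}
P(B(j)=w,\ X_{-\tau_j}\in C)=P(B(j)=w,\ X_0\in C).
\end{equation}

\medskip
II. \emph{The backward scheme.} For $j\ge0$ put $\F_j=\sigma(B(j+1))$ and
$E_j=E(\,\cdot\,|\F_j)$, ignoring null sets. By Step~I these $\sigma$-fields
increase. They generate $\sigma(\bx^-)$, because for $j\ge n\ge1$ the $n$th
letter from the end of $B(j+1)$ is $G_{j+1}(X_{-n})$, which tends to $X_{-n}$.

Let $Y_j=X_{-\tau_j}$. By (\ref{return}), $Y_j$ has the same law as $X_0$, and
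$E_{j-1}Y_j=E_{j-1}X_0$. Thus
\begin{equation}\label{split}
R_k=\frac1k\sum_{j=1}^k(Y_j-E_jY_j)
+\frac1k\sum_{j=1}^k(E_jY_j-E_{j-1}Y_j)
+\frac1k\sum_{j=1}^kE_{j-1}X_0.
\end{equation}
The word $B(j+1)$ determines $\tau_j$ and has length $\lambda_j>\tau_j$, so
$G_{j+1}(Y_j)$ is $\F_j$-measurable. It lies within $2^{-j-1}$ of $Y_j$, whence
$|Y_j-E_jY_j|\le2^{-j}$, and the first average is at most $1/k$ in absolute
value. The second average tends to $0$ dominatedly by
Proposition~\ref{prop} in the Appendix. The third tends to $E(X_0|\bx^-)$
dominatedly by (\ref{doob}). Since every $\lambda_k$ is finite,
$\kappa_t\to\infty$ almost surely, and we conclude that
\begin{equation}\label{backward}
\hat R_{-t}\to E(X_0|\bx^-)\qquad\mbox{dominatedly.}
\end{equation}

\medskip
III. \emph{The forward scheme.} What remains is the argument of Maker
\cite{Maker} and Breiman \cite{Breiman}. Take
\begin{align*}
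f_i&=|\hat R_{-i}-E(X_0|X_{-i}^{-1})|^p, & f&=0
&&\mbox{for (\ref{first}),}\\
f_i&=|\hat R_{-i}-X_0|^p, & f&=|E(X_0|\bx^-)-X_0|^p
&&\mbox{for (\ref{second}).}
\end{align*}
By stationarity, the $i$th summand in either assertion is $f_i\circ T^i$. By
(\ref{doob}) and (\ref{backward}), the functions $g_N=\sup_{i\ge N}|f_i-f|$ are
integrable and decrease to $0$ almost surely, so $Eg_N\to0$. Birkhoff's ergodic
theorem, applied to $f$ and to $g_N$, shows that for every $N$
\[
\limsup_{t\to\infty}\Biggl|\frac1t\sum_{i=1}^tf_i\circ T^i-Ef\Biggr|
\le\lim_{t\to\infty}\frac1t\sum_{i=1}^tg_N\circ T^i=Eg_N\qquad\mbox{a.s.}
\]
Letting $N\to\infty$ proves (\ref{first}) and (\ref{second}).
\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The following result takes the place of both propositions in the Appendix of
\cite{MW}. When $p=1$ and the $Y_j$ are themselves martingale differences, it is
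due to Elton \cite{Elton}. The one fact that its proof quotes is Doob's
inequality $E(\max_{k\le m}M_k^2)\le4E(M_m^2)$ for square integrable
martingales. We write $E(Z;A)$ for $E(ZI_A)$.

\begin{proposition}\label{prop}
Fix $1\le p<\infty$, and let $Y_1,Y_2,\ldots$ all have the law of a random
variable $Y$ that satisfies $(H_p)$. For any $\sigma$-fields
$\F_0\subseteq\F_1\subseteq\cdots$, put $E_j=E(\,\cdot\,|\F_j)$ and
\[
M_k=\sum_{j=1}^k(E_jY_j-E_{j-1}Y_j).
\]
Then $M_k/k\to0$ almost surely and $\sup_k|M_k|/k\in L^p$.
\end{proposition}

\begin{proof}
Throughout, $m$ runs over $1,2,4,8,\ldots$\,. Put
\[
W_m=\frac1m\max_{k\le m}|M_k|,\qquad W=\sup_mW_m.
\]
As $|M_k|/k\le2W_m$ for $m/2<k\le m$, it suffices to show that $W_m\to0$ almost
surely and that $W\in L^p$.

Fix $m$ and $s>0$. Cut each $Y_j$ into three pieces, according to whether
$|Y_j|$ lies in $[0,s]$, in $(s,sm]$ or in $(sm,\infty)$. Let $W_m'$, $W_m''$
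and $W_m'''$ be formed from these pieces as $W_m$ is formed from the $Y_j$. Then
$W_m\le W_m'+W_m''+W_m'''$, and
\[
W_m'\le2s,\qquad
E\bigl((W_m'')^2\bigr)\le\frac4m\,E(Y^2;\,s<|Y|\le sm),\qquad
E(W_m''')\le2E(|Y|;\,|Y|>sm).
\]
The first and third bounds are the triangle inequality. The second is Doob's
inequality, together with the fact that the operators $E_j-E_{j-1}$ are mutually
orthogonal projections in $L^2$. Since $W_m''\le s+(W_m'')^2/(4s)$, it follows
that
\[
E(W_m-3s)^+\le\frac1{sm}\,E(Y^2;\,s<|Y|\le sm)+2E(|Y|;\,|Y|>sm).
\]
Now sum over $m$. For $x=|Y|/s>1$ we have $\sum_{m\ge x}1/m\le2/x$, and at most
$1+\log_2x$ values of $m$ are smaller than $x$. Therefore, for every $s>0$,
\begin{equation}\label{key}
E(W-3s)^+\le E\sum_m(W_m-3s)^+
\le2E\Bigl(|Y|\log_2\frac{4|Y|}{s};\ |Y|>s\Bigr).
\end{equation}

The right-hand side is finite, because $(H_p)$ implies $(H_1)$. So the series
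converges almost surely and $\limsup_mW_m\le3s$. Letting $s\to0$ along a
sequence gives $W_m\to0$ almost surely. Taking $s=1$ gives $W\in L^1$. If $p>1$,
multiply (\ref{key}) by $s^{p-2}$ and integrate over $s>0$. Tonelli's theorem,
with the substitutions $s=uW$ on the left and $s=u|Y|$ on the right, yields
\[
E(W^p)\int_0^{1/3}(1-3u)\,u^{p-2}\,du
\le2E(|Y|^p)\int_0^1u^{p-2}\log_2\frac4u\,du.
\]
Both integrals are positive and finite, so $W\in L^p$.
\end{proof}

\begin{remark}
The ingredients of (\ref{key}) are classical. Dyadic blocks and truncation at a
height proportional to the number of terms go back to Kolmogorov, and such a
truncation is used in \cite{Elton} and \cite{MW}. For fixed $s$, the finiteness
of series like the one in (\ref{key}) is known as complete moment convergence;
see Chow \cite{Chow} for independent variables, Sung \cite{Sung} for bounds on
such terms by splitting the summands in two, and Yang, Hu and Wang \cite{YHW}
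for martingale differences. Integrating over the height of a truncation is the
device of Marcinkiewicz \cite{Marc}.

The point here is that, once the dependence on $s$ is kept, the $L\log^+L$
estimate already contains all the $L^p$ estimates. This relies on the lower cut.
Without it, (\ref{key}) would have a further term of order
$s^{-1}E(Y^2;\,|Y|\le s)$, whose integral against $s^{p-2}\,ds$ diverges for
$p\ge2$. It also relies on the $Y_j$ having a common law, which (\ref{return})
provides. For $p>1$, Proposition~2 of \cite{MW} assumes only bounded $p$th
moments, a generality that Theorem~\ref{main} does not require.
\end{remark}

\end{document}
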